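# Fault diagnosis for linear heterodirectional hyperbolic ODE-PDE systems with unknown occurrence times and arbitrarily short dwell times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic identification of faults in hyperbolic ODE-PDE systems measured at one boundary requires a window, longer than the round-trip time $T_0$, in which the state of the fault model does not jump. This paper asks whether the measurements also reveal the jumps when their instants are unknown and separated only by an arbitrarily small dwell time $\Delta$. For an observable fault model of order $m$ and disturbances obeying a known signal model, every system is shown to be of one of three types. In type I, an input-output record determines all jumps farther than $mT_0$ from its ends, without any dwell time. In type II, this holds for records longer than $4m^2T_0^2/\Delta+5mT_0$, and the required length is unbounded as $\Delta\to0$. An example attains the order $1/\Delta$. In type III, no record length suffices for small $\Delta$. Type III occurs exactly if a periodic jump pattern with geometrically scaled amplitudes is invisible at the output. For a single steplike fault, this means that a transfer function vanishes on a vertical arithmetic progression. For generic in-domain fault profiles the system is of type I, whatever the number of faults.

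## 1 Introduction

### 1.1 Background and motivation

Transport PDEs coupled with ODEs model lines, channels and strings with dynamic loads. For this class, Fischer and Deutscher [1], building on [2], express a fault as an integral of the input and output over a sliding window. Their faults are generated by a finite-dimensional signal model whose state jumps at unknown instants. The expression is exact if the window contains no jump. Since their window exceeds the round-trip time $T_0$, the jumps must be more than $T_0$ apart.

Two difficulties remain. Firstly, a diagnoser does not know which windows are free of jumps. Section 6 gives two faults with dwell time $2T_0$ that produce the same output and differ at every instant. Secondly, an intermittent fault may switch faster than a wave crosses the domain, so that no window is free of jumps. It is therefore natural to ask when the data determine the jumps themselves, and how long a record is needed.

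For lumped systems, undetectable inputs are described by invariant zeros (see, e.g., [3]), and switching behaviour is inferred from measurements in [4,5]. These results use the finite dimension of the state. The sharp control times for hyperbolic systems (see [6]) do not concern unknown inputs.

A hyperbolic system typically has infinitely many zeros, and a superposition of the corresponding modes can be piecewise constant. This links the question to harmonic analysis. Tilings of the line of bounded density by a compactly supported function are finite unions of arithmetic progressions [7]. A related rigidity holds for slowly increasing measures with uniformly discrete support and a discrete spectrum of bounded density [8, Thm. 2.2], while [9] gives non-periodic examples with a denser spectrum. These results treat one scalar measure on the whole line, with unit weights or polynomial growth. In fault diagnosis the record is finite, the weights are arbitrary vectors, and there may be more faults than sensors.

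### 1.2 Contribution

The question is answered for the system class of [1] with an observable fault model of order $m$. The main result is the classification into three types, with the record lengths stated in the abstract (Theorem 2). The condition separating types I and II from type III is necessary and sufficient, and it has a frequency-domain form (Theorem 4). Type I is generic with respect to the in-domain fault profiles (Theorem 5).

If no finite jump pattern is invisible, a dwell time above $2T_0$ suffices in every type, and this constant cannot be lowered (Theorem 1 and Section 6). Where the jumps are determined, so is the fault, provided that jump-free faults are identifiable and the record is longer than $(2m+1)T_0$. In types I and II, this identification is qualitatively robust for bounded faults with a dwell time (Theorem 3).

Three ideas are borrowed. The counting in Lemma 3 is the Følner-set argument by which Tamari [10] proved the Ore condition. Lemma 4 uses the polynomial method to obtain annihilators of binomial form, as Kari and Szabados [11] do for configurations of low complexity. The dimension count for Theorem 5 follows [12].

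### 1.3 Organization

Section 2 states the problem and Section 3 introduces invisible jump sequences. The diagnosis results are derived in Section 4, and criteria for the types in Section 5. Section 6 exhibits all three types in one family of $2\times2$ systems.

## 2 Problem formulation

Consider the faulty system of [1],

$$
\begin{aligned}
x'&=\Gamma(z)\dot x+A(z)x+A_0(z)x^-(0,t)+\int_0^zD(z,\zeta)x(\zeta,t)\,d\zeta\\
&\quad+H_1(z)w+B_1(z)u+E_1(z)f+G_1(z)d,\\
x^+(0,t)&=Q_0x^-(0,t)+H_2w+B_2u+E_2f+G_2d,\\
x^-(1,t)&=Q_1x^+(1,t)+B_3u+E_3f+G_3d,\\
\dot w&=Fw+L_2x^-(0,t)+B_4u+E_4f+G_4d,\\
y&=x^-(0,t)+E_5f+G_5d,
\end{aligned}\tag{1}
$$

on $z\in(0,1)$. Here $x=\operatorname{col}(x^-,x^+)$ has $n_-\ge1$ and $n_+\ge1$ components, and $n_x=n_-+n_+$. The matrix $\Gamma=\operatorname{diag}(\gamma_j)$ is of class $C^1$, with
$$0<\gamma_1<\dots<\gamma_{n_-},\qquad \gamma_{n_-+1}<\dots<\gamma_{n_x}<0.$$
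The coefficients $A,A_0,D$ are continuous, and $H_1,B_1,E_1,G_1$ are square integrable. Set
$$\tau^+=\int_0^1\gamma_{n_-}\,dz,\qquad \tau^-=\int_0^1|\gamma_{n_-+1}|\,dz,\qquad T_0=\tau^++\tau^-.$$

The fault $f$ and the disturbance $d$ satisfy
$$\dot v_f=S_fv_f+\mu,\quad f=R_fv_f,\qquad \dot v_d=S_dv_d,\quad d=R_dv_d+\bar d,\tag{2}$$
where $v_f(t)\in\mathbb R^m$ and $(R_f,S_f)$ is observable. The bounded disturbance $\bar d$ vanishes except in Section 4.4.

The term $\mu=\sum_t\mu(t)\delta_t$ collects the jumps of $v_f$. In general, a *sequence* is a $\mathbb C^m$-valued function with finitely many nonzero values on each bounded set, identified with such a measure. The points of its support are its *atoms*. It has *dwell time* $\Delta$ if its atoms are at least $\Delta$ apart.

A *scenario* on an open interval $I$ is a real solution of (1) and (2) with arbitrary initial states. As usual, $x\in C([0,1];L^2(K))$ for bounded $K\subset I$, and the PDE holds in the sense of distributions. The *data* of a scenario are $u$ and $y$.

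Faults near the ends of a record can be masked by the initial state or may not yet have reached the sensor. Therefore, a length $T>2mT_0$ is called *admissible for $\Delta$* if any two scenarios on $(0,T)$ with dwell time $\Delta$ and equal data have equal jumps on
$$I_T=(mT_0,\;T-mT_0).$$
By sliding the window, every larger length is then admissible too. Let $T_*(\Delta)\le\infty$ be the infimum of the admissible lengths. The problem is to decide when $T_*(\Delta)$ is finite and to bound it.

## 3 Invisible jump sequences

### 3.1 Derivation of the residual equation

The difference of two scenarios with equal data has $u=y=0$, so that $x^-(0,t)=-E_5f-G_5d$. With $\eta=\operatorname{col}(w,v_f,v_d)$, the remaining equations take the form

$$\dot\eta=S\eta+J\mu,\tag{3}$$
$$x'=\Gamma\dot x+Ax+\int_0^zDx\,d\zeta+E(z)\eta,\qquad x(0,t)=C_0\eta(t),\tag{4}$$
$$0=x^-(1,t)-Q_1x^+(1,t)-C_1\eta(t).\tag{5}$$

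The matrices are read off from (1) and (2). In particular, $J=\operatorname{col}(0,I_m,0)$, and $E_1$ enters only through the summand $E_1f$ of $E\eta$.

Regard (4) as an initial value problem in $z$, for a given $\eta\in L^2(I)$ with $I=(a,b)$ and $b-a>T_0$. Let $\theta_j(z,\zeta)=\int_\zeta^z\gamma_j$ and $k=Ax+\int_0^zDx\,d\zeta+E\eta$. Integration along the characteristics gives
$$x_j(z,t)=x_j\big(0,t+\theta_j(z,0)\big)+\int_0^zk_j\big(\zeta,t+\theta_j(z,\zeta)\big)\,d\zeta .$$
This is a Volterra equation in $z$ on the nested intervals
$$\Big(a+\int_0^z|\gamma_{n_-+1}|,\;\; b-\int_0^z\gamma_{n_-}\Big).$$
Successive approximation and Gronwall's inequality yield a unique solution that depends continuously on $\eta$.

Hence the right-hand side of (5) defines a linear *residual operator* $\mathcal N$, which maps functions on $I$ to functions on $I^\circ=(a+\tau^-,b-\tau^+)$. It is bounded in $L^2$ on bounded intervals and commutes with shifts and restrictions. Shift invariance implies
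$$\mathcal N(e^{S\cdot}\eta_0)(t)=\Pi e^{St}\eta_0\tag{6}$$
for a constant matrix $\Pi$. Thus the residual of a jump-free solution of (3) is analytic.

A sequence $\mu$ is called *invisible on $I$* if (3) has a solution with $\mathcal N\eta=0$ on $I^\circ$. Such an $\eta$ is a *witness*. The derivation shows two facts:

- If two scenarios on $I$ have equal data, the difference of their jump sequences is invisible on $I$.
- A real sequence that is invisible on $\mathbb R$ is the jump sequence of a scenario with $u=y=0$.

A *filter* is a nonzero finitely supported function $p:\mathbb R\to\mathbb C$. It acts by $(p*\mu)(t)=\sum_\tau p(\tau)\mu(t-\tau)$, and its *length* is the diameter of its support. If $\mu$ is invisible on $(a,b)$ and $\operatorname{supp}p\subset[0,r]$ with $b-a-r>T_0$, then $p*\mu$ is invisible on $(a+r,b)$. Real and imaginary parts of invisible sequences are invisible.

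### 3.2 Continuation of invisible sequences

**Lemma 1 (Gluing).** *Let $\mu$ be invisible on $I$ and on $I'$, where $I\cap I'$ is longer than $T_0$. Then every witness on $I$, continued by (3), is a witness on $I\cup I'$.*

*Proof.* On $I'$, the continued witness differs from a witness for $I'$ by some $e^{St}\eta_0$. The residual of this difference vanishes on the nonempty interval $(I\cap I')^\circ$, and hence everywhere by (6). Finally, $I^\circ\cup I'^\circ=(I\cup I')^\circ$. ∎

Since the witness is retained, invisibility also passes to increasing unions of intervals.

**Lemma 2 (Extension).** *Let $p$ be a filter whose extreme support points are $0$ and $\ell$. Let $\mu$ be invisible on a bounded interval $(a,b)$ with $b-a>\ell+T_0$, and let $p*\mu=0$ on $(a+\ell,b)$. Then $\mu$ extends from $(a,b)$ to a sequence $\tilde\mu$ that is invisible on $\mathbb R$ and satisfies $p*\tilde\mu=0$.*

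*Proof.* If $\ell=0$, then $\mu=0$. Otherwise, let $\varepsilon$ be the least distance between support points of $p$. The formula
$$\tilde\mu(t)=-p(0)^{-1}\sum_{\tau>0}p(\tau)\mu(t-\tau)$$
extends $\mu$ to $[b,b+\varepsilon)$ and holds on all of $(a+\ell,b+\varepsilon)$. Each translate on its right-hand side is invisible on the latter interval. By Lemma 1, $\tilde\mu$ is invisible on $(a,b+\varepsilon)$. Repeat this step indefinitely, and proceed to the left in the same way using $p(\ell)\neq0$. ∎

### 3.3 Classification

A sequence on $\mathbb R$ is a *Floquet sequence* if $\mu(t+h)=\rho\mu(t)$ for some $h>0$ and $\rho\in\mathbb C\setminus\{0\}$. The system (1), (2) is of

- **type I** if no nonzero sequence is invisible on $\mathbb R$,
- **type II** if some nonzero sequence is invisible on $\mathbb R$, but no nonzero Floquet sequence is,
- **type III** if some nonzero Floquet sequence is invisible on $\mathbb R$.

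The following weaker condition is also used.

**(A)** No nonzero sequence with finite support is invisible on $\mathbb R$.

Types I and II satisfy (A). Indeed, repeat a finite invisible sequence periodically, with gaps longer than $2T_0$ between the copies. On every interval of length $2T_0$, the result agrees with a single translate. By Lemma 1 it is invisible on $\mathbb R$, so the system is of type III.

## 4 Fault diagnosis with unknown occurrence times

### 4.1 Generation of a jump-free interval

A rapidly switching fault has no jump-free window, but a filter can create one. The length of the filter does not depend on the number of jumps.

**Lemma 3 (Gap).** *Let $\mu$ be a sequence on $\mathbb R$, let $K$ be an interval of length $L>0$, and let $r>mL$. Then there is a filter $p$ supported in $[0,r]$ with $p*\mu=0$ on $K$.*

*Proof.* Let $\Lambda_0$ be the finite set consisting of $0$ and the atoms of $\mu$ in $K-[0,r]$. The cardinality of the $n$-fold sumset $\Lambda_0+\dots+\Lambda_0$ grows at most polynomially in $n$. Hence one of these sumsets, denoted by $B$, satisfies
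$$mL\,\#(B+\Lambda_0)<r\,\#B.$$
For $t\in\mathbb R$, put $U_t=(B+t)\cap[0,r]$ and $V_t=(B+\Lambda_0+t)\cap K$. Then
$$\int_{\mathbb R}\#U_t\,dt=r\,\#B>mL\,\#(B+\Lambda_0)=m\int_{\mathbb R}\#V_t\,dt,$$
so $\#U_t>m\,\#V_t$ for some $t$.

If $p$ is supported in $U_t$, all atoms of $p*\mu$ in $K$ lie in $V_t$. The requirement therefore consists of $m\,\#V_t$ homogeneous linear equations in $\#U_t$ unknowns, and it has a nonzero solution. ∎

For a sequence on a subinterval, the lemma is applied after extension by zero.

### 4.2 Fault tracking

Assume (A). Let $\mu$ be invisible on a bounded interval $(a,b)$ and vanish on a subinterval $(a',b')$ longer than $T_0$. Define $\mu_+=\mu$ on $[b',b)$ and $\mu_+=0$ elsewhere. By Lemma 1, $\mu_+$ is invisible on $(-\infty,b)$.

Suppose that its first atom $t_1$ satisfies $t_1<b-mT_0$. Choose $L>T_0$ and $r>mL$ with $t_1+r<b$. Lemma 3 provides a filter $p$ supported in $[0,r]$ such that $p*\mu_+$ vanishes on $(b-L,b)$.

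Restrict $p*\mu_+$ to $(-\infty,b)$ and extend it by zero. The result has finite support and is invisible on $\mathbb R$ by Lemma 1. It has an atom at $t_1+\min\operatorname{supp}p<b$, which contradicts (A). The mirrored argument treats the atoms to the left of $(a',b')$.

Now let $\mu$ be the difference of two sequences with dwell time $\Delta>2T_0$ on $(0,T)$, where $T>3T_0$. Among three consecutive atoms of $\mu$, two belong to the same sequence, which leaves a gap of length at least $\Delta/2>T_0$. If there are fewer than three atoms, there is a gap of length at least $T/3>T_0$. This proves the first result.

**Theorem 1 (Fault tracking).** *Assume (A). If $\mu$ is invisible on a bounded interval $(a,b)$ and vanishes on a subinterval $(a',b')$ longer than $T_0$, then $\mu$ has no atom in $(a+mT_0,b')\cup(a',b-mT_0)$. In particular, $T_*(\Delta)\le\max(2m,3)\,T_0$ for $\Delta>2T_0$.*

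Under (A), a known jump-free period longer than $T_0$ thus suffices to determine all later jumps with delay at most $mT_0$, however fast they occur.

### 4.3 Fault identification

If no jump-free period is known, the following lemma is needed. It is proved in Appendix A.

**Lemma 4 (Sparse recurrences).** *Let $\mu\ne0$ be a sequence on $\mathbb R$ with $p*\mu=0$ for a filter $p$ of length $\ell$. Suppose that, for some integer $n\ge1$, some closed interval of length $n\ell$ contains fewer than $n(n+1)/2$ atoms. Then $q*\mu$ is a nonzero Floquet sequence for some filter $q$.*

In the next two cases, $\mu$ is invisible on $(0,T)$. For a filter $p$, the extreme support points are denoted by $\tau_0\le\tau_1$, and $\ell=\tau_1-\tau_0$.

*Type I.* Let $T>2mT_0$. Since $2m\ge m+1$, there is $L>T_0$ with $r:=T-L>mL$. Lemma 3 gives $p$ supported in $[0,r]$ with $p*\mu=0$ on $(r,T)$.

Apply Lemma 2 to $\delta_{-\tau_0}*p$ on the interval $(r-\tau_1,T-\tau_0)$, whose length is $L+\ell$. The restriction of $\mu$ to this interval extends to a sequence invisible on $\mathbb R$, so it is zero. Theorem 1 gives $\mu=0$ on $I_T$.

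*Type II.* Let $\mu$ be the difference of two sequences with dwell time $\Delta$, and let $T>4m^2T_0^2/\Delta+5mT_0$. Choose $r>mT_0$ with $T>(4r/\Delta+5)r$, and set $n=\lceil4r/\Delta\rceil+2$. Then $T>(n+2)r$.

Take $L\in(T_0,r/m)$. Lemma 3 gives $p$ supported in $[0,r]$ with $p*\mu=0$ on $(T-L,T)$. Since $p*\mu$ is invisible on $(r,T)$, Theorem 1 shows that it vanishes on $(2r,T-r)$.

The interval $K=(2r-\tau_1,\,T-r-\tau_0)$ has length
$$T-3r+\ell>(n-1)r+\ell\ge\max(n\ell,\ \ell+T_0).$$
By Lemma 2, the restriction of $\mu$ to $K$ extends to a sequence $\tilde\mu$ that is invisible on $\mathbb R$ and annihilated by $p$. A closed subinterval of $K$ of length $n\ell$ contains at most
$$2\Big(\frac{nr}{\Delta}+1\Big)<\frac{n(n+1)}2$$
atoms, because $n+1\ge4r/\Delta+3$ and $n\ge3$.

If $\tilde\mu\neq0$, Lemma 4 yields a nonzero invisible Floquet sequence, which type II excludes. Hence $\mu=0$ on $K$, and Theorem 1 gives $\mu=0$ on $I_T$.

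*Lower bounds.* In types II and III there is a nonzero real sequence that is invisible on $\mathbb R$. Shift one of its atoms to $T/2$. The corresponding scenario has the same data as the zero scenario. It has finitely many jumps in $(0,T)$, so $T$ is not admissible for small $\Delta$.

In type III, take the real or imaginary part of a Floquet sequence. Its atoms lie in a periodic, locally finite set, so it has a dwell time $\Delta_0>0$ that does not depend on $T$.

*From the jumps to the fault.* Consider the condition

**(B)** Every jump-free solution of (3) with $\mathcal N\eta=0$ has $f=0$.

It is necessary for identifying $f$ even without jumps. It holds whenever the kernel equations of [1] are solvable, since the identification formula [1, Thm. 1] returns $f=0$ for $u=y=0$.

Let $T>(2m+1)T_0$, and let $\eta$ be a witness for a sequence that vanishes on $I_T$. Then $\eta=e^{St}\eta_0$ on $I_T$, and its residual vanishes on the nonempty interval $I_T^\circ$. By (6) and (B), $f=0$ on $I_T$.

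These derivations establish the main result.

**Theorem 2 (Fault identification).** *Let $\bar d=0$.*

1. *In type I, any two scenarios on $(0,T)$, $T>2mT_0$, with equal data have equal jumps on $I_T$. No dwell time is required.*
2. *In type II,*
$$T_*(\Delta)\le\frac{4m^2T_0^2}{\Delta}+5mT_0\quad\text{for all }\Delta>0,\tag{7}$$
*and $T_*(\Delta)\to\infty$ as $\Delta\to0$.*
3. *In type III, there is $\Delta_0>0$ with $T_*(\Delta)=\infty$ for all $\Delta\le\Delta_0$.*

*If (B) holds and $T>(2m+1)T_0$, then two scenarios on $(0,T)$ with equal data and equal jumps on $I_T$ have equal faults on $I_T$.*

### 4.4 Fault estimation

Now let $|\bar d|\le\delta$. Consider two scenarios on $(0,T)$ with equal data and dwell time $\Delta$, whose fault states $v_f,\tilde v_f$ are bounded by $M$. Their difference satisfies (3)–(5) with additional inputs of size $O(\delta)$.

Let $\eta[v]$ have the $v_f$-component $v$, the $v_d$-component zero, and the $w$-component obtained from (3) with $w(0)=0$. Let $\mathcal V$ be the finite-dimensional space of jump-free solutions of (3) with $v_f=0$. Superposition gives
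$$\operatorname{dist}_{L^2}\big(\mathcal N\eta[v_f-\tilde v_f],\ \mathcal N\mathcal V\big)\le c\,\delta,\tag{8}$$
where $c$ depends only on the system and on $T$.

The fault states under consideration form a compact subset of $L^2(0,T)$, because the number of jumps is bounded and the dwell time survives limits. Suppose that the two faults stayed a fixed distance apart on $I_T$ along a sequence $\delta\to0$. A convergent subsequence and (8) would give two fault states with dwell time $\Delta$ whose difference belongs to a witness on $(0,T)$, with $f\neq0$ on $I_T$. Section 4.3 excludes this under the following assumptions.

**Theorem 3 (Fault estimation).** *Let the system be of type I or II and satisfy (B). Fix $\Delta,M>0$ and $T>(2m+1)T_0$. In type II, let $T$ also exceed the bound in (7). For every $\varepsilon>0$ there is $\delta>0$ with the following property. Any two scenarios on $(0,T)$ with equal data, dwell time $\Delta$, $|v_f|\le M$ and $|\bar d|\le\delta$ have faults that differ by at most $\varepsilon$ in $L^2(I_T)$.*

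## 5 Determination of the type

### 5.1 Frequency-domain condition

Define $N(s)$ by $\mathcal N(e^{st}c)=e^{st}N(s)c$. This matrix is computed from (4) and (5) with $\partial_t$ replaced by $s$. The transfer matrix from the jumps to the residual is
$$Z(s)=N(s)(sI-S)^{-1}J .$$
A *vertical progression* is a set $\mathcal A=s_0+\frac{2\pi i}{h}\mathbb Z$, with $s_0\in\mathbb C$ and $h>0$, that contains no eigenvalue of $S$. With $\rho=e^{s_0h}$, the last requirement means $\rho\notin\sigma(e^{hS})$.

Let $\mu$ be a Floquet sequence with such $h$ and $\rho$, whose atoms in $[0,h)$ are $t_j$, with values $c_j$. Then (3) has exactly one solution with $\eta_\mu(t+h)=\rho\eta_\mu(t)$. Any witness differs from it by some $e^{St}\eta_0$.

Let $\chi$ be the characteristic polynomial of $e^{hS}$, and apply $\chi$ of the forward shift by $h$ to the witness. The result is $\chi(\rho)\eta_\mu$, and $\chi(\rho)\ne0$. Hence $\mu$ is invisible if and only if $\mathcal N\eta_\mu=0$. The Fourier series
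$$\eta_\mu(t)=\frac1h\sum_{s\in\mathcal A}e^{st}(sI-S)^{-1}J\sum_jc_je^{-st_j}$$
converges in $L^2_{\rm loc}$, so this is equivalent to
$$Z(s)\sum_jc_je^{-st_j}=0\qquad\text{for all }s\in\mathcal A.\tag{9}$$

The restriction on $\rho$ costs nothing. Let $\mu\ne0$ be any invisible Floquet sequence. For a large prime $n>\dim\eta$, the translates $\mu(\cdot-jh/n)$, $0\le j<n$, have disjoint supports. For each $n$th root $\varrho$ of $\rho$,
$$\sum_{j=0}^{n-1}\varrho^{\,j}\mu(\cdot-jh/n)$$
is therefore a nonzero invisible Floquet sequence with parameters $h/n$ and $\varrho$. At least one of these roots is not an eigenvalue of $e^{hS/n}$.

For $m=1$, the sum in (9) is a scalar. Along $\mathcal A$ it is a nonzero linear recurrence sequence, since the numbers $e^{-2\pi it_j/h}$ are distinct. By the Skolem–Mahler–Lech theorem [13], its zero set in $\mathbb Z$ is the union of a finite set and finitely many residue classes. The nonempty complement contains a full residue class, and $Z$ vanishes on the corresponding subprogression. Conversely, if $Z$ vanishes on $\mathcal A$, then (9) holds with one atom per period.

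**Theorem 4 (Zero condition).** *The system is of type III if and only if (9) holds for some vertical progression, some nonempty finite set of distinct $t_j\in[0,h)$ and some nonzero $c_j\in\mathbb C^m$. For $m=1$, it is of type III if and only if $Z$ vanishes on a vertical progression.*

### 5.2 Generic fault profiles

Fix all system parameters except $E_1$. Then $\mathcal N_{E_1}\eta=\mathcal N_0\eta+\mathcal L_{E_1}f$, where $\mathcal L$ is bounded and bilinear in $(E_1,f)$.

Take $I=(-\tau^--1,\tau^++1)$, so that $I^\circ=(-1,1)$. If the system is not of type I, there is a real witness on $I$ with a jump at $0$.

Consider the real solutions of (3) on $I$ with a given number of jumps, one of them at $0$. They are parametrized by the initial value, the other jump instants and the nonzero jump sizes. These parameters form a vector $\vartheta$ in an open subset of some $\mathbb R^k$. The map $\vartheta\mapsto\eta_\vartheta\in L^2(I)$ is locally Hölder continuous with exponent $1/2$.

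Appendix B shows that, for every $\vartheta_0$, the map $E_1\mapsto\mathcal L_{E_1}f_{\vartheta_0}\in L^2(-1,1)$ has infinite rank. Hence it is injective on a subspace $\mathcal E$ of dimension $2k+1$. It remains bounded below on $\mathcal E$, uniformly for $\vartheta$ in a compact neighbourhood $U$ of $\vartheta_0$. The set
$$\mathcal Z_U=\{E_1:\ \mathcal N_{E_1}\eta_\vartheta=0\text{ for some }\vartheta\in U\}$$
is closed.

Fix $E_1$. Let $e,e'$ lie in the unit ball of $\mathcal E$, and suppose that $E_1+e$ and $E_1+e'$ belong to $\mathcal Z_U$ with parameters $\vartheta$ and $\vartheta'$. Then
$$c\|e-e'\|\le\|\mathcal L_{e-e'}f_\vartheta\|=\|\mathcal N_{E_1+e'}(\eta_{\vartheta'}-\eta_\vartheta)\|\le C|\vartheta-\vartheta'|^{1/2}.$$
The set of these $e$ is thus a Hölder-$\frac12$ image of a subset of $\mathbb R^k$. Its Hausdorff dimension is at most $2k$, so it contains no neighbourhood of $0$ in $\mathcal E$.

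Consequently, $\mathcal Z_U$ is nowhere dense. Countably many sets $U$ cover all parameters for all numbers of jumps, which gives the next theorem.

**Theorem 5 (Generic identifiability).** *Let $(R_f,S_f)$ be observable, and fix all parameters of (1) and (2) except $E_1$. For every $E_1$ outside a meagre subset of $L^2(0,1)^{n_x\times\dim f}$, the system is of type I.*

There is no restriction on the number of faults. In particular, for $n_-=1$ one sensor generically determines the jumps of arbitrarily many in-domain faults.

## 6 Example

Consider a steplike fault, so that $S_f=0$, $R_f=1$ and $m=1$, acting on
$$
\begin{aligned}
x_1'&=\dot x_1+cx_2+e(z)f, & x_2(0,t)&=-x_1(0,t),\\
x_2'&=-\dot x_2-cx_1, & x_1(1,t)&=x_2(1,t),
\end{aligned}
$$
with $y=x_1(0,t)+E_5f$. Here $T_0=2$ and $\eta=f$.

**Sensor fault without coupling (type III).** Let $c=0$, $e=0$ and $E_5=1$. Then
$$y(t+1)+y(t-1)=f(t+1)+f(t-1),$$
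so a constant fault is identified from any window longer than $T_0$. Every sequence that is invisible on $\mathbb R$ satisfies $\mu(t+2)=-\mu(t)$, so (A) holds. Nevertheless, the staircases
$$f^{(1)}(t)=2\lfloor t/4\rfloor,\qquad f^{(2)}(t)=2\lfloor(t+2)/4\rfloor-1$$
differ by a square wave with values $\pm1$ that changes sign every two time units. For suitable initial states, they produce the same output for all $t>0$. Both have dwell time $4=2T_0$. Hence $T_*(2T_0)=\infty$, and the dwell time bound in Theorem 1 is sharp.

**Sensor fault with coupling (type I).** Keep $e=0$ and $E_5=1$, and let $c\neq0$. Solving (4) gives
$$N(s)=-2\cosh\sqrt{s^2-c^2}.$$
The large zeros are $\pm i\sqrt{(n+\frac12)^2\pi^2-c^2}$. Their distances from $i\pi(\mathbb Z+\frac12)$ are nonzero and tend to zero, so they contain no vertical progression. By Theorem 4, the system is not of type III.

The entire function $N(s)+2\cosh s$ has exponential type and is square integrable on the imaginary axis. By the Paley–Wiener theorem, $\mathcal N$ is convolution with $-\delta_1-\delta_{-1}$ plus a compactly supported $L^2$ function. Differentiating $\mathcal Nf=0$ and taking the atomic part gives $\mu(t+2)=-\mu(t)$.

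Every invisible sequence is therefore a Floquet sequence, and so it vanishes. An arbitrarily weak coupling thus removes the need for a dwell time.

**Process fault (type II).** Let $c=0$, $E_5=0$ and $\alpha=(\sqrt5-1)/2$. Take $e=1$ on $(0,\alpha)$ and $e=2$ on $(\alpha,1)$, extended by zero. Then $(\mathcal Nf)(t)=(e*f)(t+1)$, and
$$e'=p:=\delta_0+\delta_\alpha-2\delta_1,\qquad Z(s)=\frac{e^{s}\,(1+e^{-\alpha s}-2e^{-s})}{s^2}.$$
If $Z$ vanished on a vertical progression, the linear independence of distinct geometric sequences would force both $\alpha/h$ and $1/h$ to be integers. This is impossible, so the system is not of type III.

The sequences
$$\nu_+=\sum_{n\ge0}(2\delta_1-\delta_\alpha)^{*n},\qquad \nu_-=-\tfrac12\delta_{-1}*\sum_{n\ge0}\big(\tfrac12\delta_{-1}+\tfrac12\delta_{\alpha-1}\big)^{*n}$$
satisfy $p*\nu_\pm=\delta_0$. If $\dot f_0=\nu_+-\nu_-$, then $e*f_0$ is affine. Since $\int e\ne0$, the fault $f=f_0-f_0(\cdot-1)+\text{const}$ has zero residual for a suitable constant. Its jump sequence $\mu$ has $\mu(0)=\frac12$, so the system is of type II.

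Every atom of $\mu$ has the form $t=j+k\alpha$ with integers $j$ and $k\ge0$, where $|t|\ge k(1-\alpha)\ge k/3$. Moreover, $|j+k\alpha|\ge1/(3|k|)$ for all integers $j$ and $k\neq0$, because
$$|j+k\alpha|\,\big|j+k\alpha-\sqrt5\,k\big|=|j^2-jk-k^2|\ge1.$$
For $T>4$, the atoms in $(-T/2,T/2)$ are therefore at least $2/(9T)$ apart. Such a $T$ is not admissible if $\Delta\le2/(9T)$. Together with (7), this yields
$$\frac{2}{9\Delta}\le T_*(\Delta)\le\frac{16}{\Delta}+10\qquad\text{for all }\Delta>0.$$
The order $1/\Delta$ in Theorem 2 cannot be improved.

## 7 Concluding remarks

The dwell time assumed in [1] is needed by its identification formula, but generically not for the data to determine the jumps. An invisible Floquet sequence is the only obstruction to determining them at every prescribed switching rate.

The results establish uniqueness and qualitative robustness. They provide neither an efficient reconstruction algorithm nor an explicit dependence of $\delta$ on $\varepsilon$ in Theorem 3. For $m>1$, condition (9) is exact but is not a finite test. The margin $mT_0$ and the constants in (7) are not claimed to be optimal.

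## Appendix A. Proof of Lemma 4

The following fact is used repeatedly.

**(U)** If a filter $q$ annihilates a sequence $\nu$, and $\nu$ vanishes on a closed interval whose length is that of $q$, then $\nu=0$.

Indeed, if $t$ were the first atom to the right of the interval, then $(q*\nu)(t+\min\operatorname{supp}q)\ne0$. The left side is treated in the same way.

*Step 1: a planar embedding.* Let $\Lambda\subset\mathbb R$ be the group generated by $\operatorname{supp}p$ and the atoms in the given interval. The restriction of $\mu$ to $\mathbb R\setminus\Lambda$ is annihilated by $p$ and vanishes on that interval. By (U), $\operatorname{supp}\mu\subset\Lambda$.

The group $\Lambda$ is free of finite rank, with a basis $\omega_1,\dots,\omega_d$. The finitely supported functions on $\Lambda$ form, under convolution, a Laurent polynomial ring $\mathcal R$. This ring has unique factorization.

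Choose $\xi_1,\dots,\xi_d\in\mathbb C$ linearly independent over the countable field $\mathbb Q(\omega_1,\dots,\omega_d)$. For $t=\sum n_i\omega_i$, put
$$\kappa(t)=\Big(t,\ \sum n_i\xi_i\Big)\in\mathbb C^2 .$$
If $\kappa(t)$ and $\kappa(t')$ are linearly dependent, then $tn_i'=t'n_i$ for all $i$, so $t$ and $t'$ are commensurate. Therefore:

**(C)** For every nonzero linear form $\beta$ on $\mathbb C^2$, the kernel of $\beta\circ\kappa$ is cyclic.

*Step 2: a commutator identity.* For a polynomial $P$ on $\mathbb C^2$ and a function $\nu$ on $\Lambda$, write $(P\nu)(t)=P(\kappa(t))\nu(t)$. Set $\nabla_\tau P=P-P(\cdot+\kappa(\tau))$.

Let $q\in\mathcal R$ satisfy $q*\nu=0$. Subtracting $P(\kappa(t))(q*\nu)(t)=0$ from $(q*(P\nu))(t)$ gives
$$q*(P\nu)=\sum_\tau q(\tau)\,\delta_\tau*\big((\nabla_\tau P)\nu\big).$$
Iteration yields
$$q^{*j}*(P\nu)=\sum_{\tau_1,\dots,\tau_j}q(\tau_1)\cdots q(\tau_j)\,\delta_{\tau_1+\dots+\tau_j}*\big((\nabla_{\tau_1}\cdots\nabla_{\tau_j}P)\nu\big).\tag{A.1}$$

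*Step 3: the atoms lie on a curve.* The polynomials of degree less than $n$ on $\mathbb C^2$ form a space of dimension $n(n+1)/2$. Hence a nonzero one, $P$, vanishes at $\kappa(t)$ for all atoms $t$ in the given interval.

Each $\nabla_\tau$ lowers the degree, so (A.1) gives $p^{*n}*(P\mu)=0$. The filter $p^{*n}$ has length $n\ell$, and (U) implies $P\mu=0$ on all of $\Lambda$.

*Step 4: an irreducible annihilator.* Since $\mu\ne0$, the filter $p$ is not a unit of $\mathcal R$. Apply its irreducible factors to $\mu$ one at a time. This gives $q_1\in\mathcal R$ and an irreducible $q\in\mathcal R$ with
$$\nu:=q_1*\mu\neq0,\qquad q*\nu=0.$$

Every $g\in\mathcal R$ with $g*\nu=0$ is divisible by $q$. To see this, let $\nu_+=\nu\,1_{[0,\infty)}$. Both $q*\nu_+$ and $g*\nu_+$ have finite support, and
$$g*(q*\nu_+)=q*(g*\nu_+).$$
If $q$ did not divide $g$, it would divide every component of $q*\nu_+$. Then $q*\nu_+=q*\nu_0$ for a finitely supported $\nu_0$, and (U) would give $\nu_+=\nu_0$. Thus $\nu$ would vanish on a half-line, and hence identically by (U), a contradiction.

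*Step 5: the annihilator has commensurate delays.* The nonzero polynomial
$$P_1=\prod_{\tau\in\operatorname{supp}q_1}P(\cdot-\kappa(\tau))$$
satisfies $P_1\nu=0$. Its degree $j$ is positive because $\nu\ne0$. Its leading homogeneous part is a product $\beta_1\cdots\beta_j$ of nonzero linear forms.

The $j$-fold difference of $P_1$ is the constant
$$\nabla_{\tau_1}\cdots\nabla_{\tau_j}P_1=(-1)^j\sum_{\sigma}\prod_{i=1}^j\beta_{\sigma(i)}(\kappa(\tau_i)),$$
where $\sigma$ runs over all permutations of $\{1,\dots,j\}$. Hence (A.1) becomes
$$0=(-1)^jj!\;(\beta_1q)*\dots*(\beta_jq)*\nu .$$
By Step 4, the prime $q$ divides one of the factors, say $\beta q=g*q$.

Extreme support points add under convolution, and $\operatorname{supp}(\beta q)\subset\operatorname{supp}q$. Therefore $g$ is a multiple of $\delta_0$, so $\beta\circ\kappa$ is constant on $\operatorname{supp}q$. By (C), $q$ is a shift of a polynomial in $\delta_h$ for some $h>0$.

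Up to a shift and a constant, $q$ is then a product of factors $\delta_0-\rho\delta_h$ with $\rho\neq0$. Apply these factors to $\nu$ one at a time. The last nonzero sequence obtained is annihilated by one of them, so it is a Floquet sequence. ∎

## Appendix B. The rank property used in Section 5.2

Let $f=f_{\vartheta_0}$. Choose $r_0\in(0,1)$ such that $0$ is the only jump in $(-r_0,r_0)$, and let $\chi_f$ be the characteristic polynomial of $S_f$. On this interval,
$$\chi_f\big(\tfrac d{dt}\big)f=b\big(\tfrac d{dt}\big)\delta_0,\qquad b(s)=R_f\operatorname{adj}(sI-S_f)\,\mu(0).$$
By observability, some component $b_i$ is a nonzero polynomial.

For $\varphi\in L^2(0,1)$, extended by zero, take the profile
$$E_1(z)=\varepsilon^{-1}\varphi\big((1-z)/\varepsilon\big)\,e_1e_i^\top ,$$
where $e_1$ and $e_i$ are unit vectors. The solution of (4) due to this source vanishes for $z<1-\varepsilon$. Hence $\mathcal L_{E_1}f=g_\varphi*f_i$ with a distribution $g_\varphi$ supported in $[-\bar\gamma\varepsilon,\bar\gamma\varepsilon]$, where $\bar\gamma=\max_{j,z}|\gamma_j(z)|$.

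Let $2\bar\gamma\varepsilon<r_0$, and suppose that $\mathcal L_{E_1}f=0$ on $(-1,1)$. Applying $\chi_f(d/dt)$ shows that $b_i(d/dt)g_\varphi=0$ on a neighbourhood of the support of $g_\varphi$, and thus everywhere. Since this support is compact, $g_\varphi=0$.

The Laplace transform of $g_\varphi$ is $\hat g_\varphi(s)=X^-(1)-Q_1X^+(1)$, where
$$X'=s\Gamma X+AX+\int_0^zDX\,d\zeta+\varepsilon^{-1}\varphi\big((1-z)/\varepsilon\big)e_1,\qquad X(0)=0.$$
Substitute $z=1-\varepsilon\xi$ and $s=\sigma/\varepsilon$. The terms with $A$ and $D$ become $O(\varepsilon)$, and Gronwall's inequality gives
$$\lim_{\varepsilon\to0}\hat g_\varphi(\sigma/\varepsilon)=e_1\int_0^1e^{\sigma\gamma_1(1)\xi}\varphi(\xi)\,d\xi .$$

On any finite-dimensional space of functions $\varphi$, finitely many of these limiting functionals separate points. For small $\varepsilon$, the map $\varphi\mapsto g_\varphi$ is therefore injective on that space, and so is $\varphi\mapsto\mathcal L_{E_1}f$. The dimension of the space is arbitrary, so the rank is infinite. ∎
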